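# Sharp cut-off conditions and limit laws for semiparametric shift estimation on compact Lie groups

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a fixed number of shifted copies of an unknown template, observed in Gaussian white noise, the shifts lying in a compact connected Lie group. We study the Fourier matching estimator of Bigot, Loubes and Vimond. For a template in the Sobolev space $H^1$ with trivial stabilizer, and a diverging spectral cut-off, we find the limit law in each growth regime of the cut-off. This gives necessary and sufficient conditions for the estimator to be consistent and to be semiparametrically efficient, also on non-commutative groups. The limit is non-Gaussian at one critical cut-off. Beyond it the estimator is again asymptotically normal, with an explicit covariance, for as long as it is consistent. The results extend to spherical images.

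**Keywords** Image registration · Lie group · M-estimation · Semiparametric efficiency · Extremes of Gaussian fields · White noise model

**Mathematics Subject Classification** Primary 62F12 · Secondary 60G70, 62G20

## 1 Introduction

Images of one object can be averaged or compared only after they have been brought into a common frame. In pattern theory [11] the changes of frame belong to a Lie group, and registration is the problem of estimating them. When the template is unknown, the images must be matched against each other, so the noise in one image is also matched against the noise in the others. The usual remedy is to discard high frequencies. This paper determines how many frequencies may be kept, and what happens when more are kept.

Let $G$ be a compact connected Lie group of dimension $p\ge1$. The basic model is

$$dY_j(x)=f(h_j^{*-1}x)\,dx+\epsilon\,dW_j(x),\qquad x\in G,\quad j=1,\dots,J, \tag{1.1}$$

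where $f$ and the shifts $h_j^*\in G$ are unknown. Throughout, $f$ and $J\geq2$ are fixed and $\epsilon\to0$.

On the circle, Gamboa, Loubes and Maza [10] proved asymptotic normality for a weighted Fourier criterion, and noted that their result fails without weights. In a model with $n$ sample points, where $\epsilon^2$ corresponds to $1/n$, Vimond [20] used a cut-off $K$ and proved efficiency when $K^4/n\to0$.

Bigot, Loubes and Vimond [5] extended the method to (1.1). With $N$ the number of Fourier coefficients kept, they proved consistency when $\epsilon^2N\to0$. Their main result, Theorem 4.1, gives asymptotic normality at rate $\epsilon$. It assumes that all nonzero Fourier matrices of $f$ are invertible, that a chart containing the true shifts is known, and that the cut-off is small ($\epsilon K^{p+2}\to0$ on the torus). They proved efficiency on the torus, and left open both the non-commutative case and the removal of the chart.

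Our contribution is to replace these sufficient conditions by exact ones, and to find the limit laws when they fail. Keep the Laplace eigenvalues up to $K^2$, with $K\to\infty$, so that $N\asymp K^p$. Let $f\in H^1(G)$ have trivial stabilizer, let $\epsilon^2\Sigma^{-1}$ be the efficient covariance, and put $K_c=(\epsilon^{-4}\log(1/\epsilon))^{1/p}$. The estimator behaves as follows.

| Cut-off | Limit |
|---|---|
| $K\ll\epsilon^{-2/(p+2)}$ | normal and efficient |
| $\epsilon^{-2/(p+2)}\lesssim K\ll\epsilon^{-4/(p+4)}$ | normal, with an extra covariance of order $\epsilon^4K^{p+2}$ |
| $K\sim\kappa\,\epsilon^{-4/(p+4)}$, $0<\kappa<\infty$ | non-Gaussian, at rate $1/K$ |
| $\epsilon^{-4/(p+4)}\ll K\ll K_c$ | normal, with covariance $\epsilon^2\{N/(2pJ\log(\epsilon^2\sqrt NK^2))\}^{1/2}\,\Sigma^{-1}$ |
| $K/K_c\to\kappa\in(0,\infty]$ | inconsistent, with a Gibbs law as limit |

Neither the invertibility assumption nor the chart is needed. The fourth regime is the main new phenomenon. For $p\le3$ it contains the criterion without any smoothing (Corollary 4.1).

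Several ingredients have precedents. The extra covariance in the second regime is analogous to the second-order term in [8] and to Bekker's correction for many instruments [4]. Noise thresholds for alignment are studied through performance bounds in [1], and the product of two noises is identified as the obstacle to synchronization in [17]. The exponential weighting of Gaussian extremes by a small trend is classical [15, Chap. 6], and is used in [3] to study the alignment of pure noise with a known template. In our problem the noise field is not Gaussian and, for $J\ge3$, it has correlations that do not decay.

Section 2 sets up the model. Section 3 treats consistency, Section 4 the limit laws and Section 5 efficiency. Section 6 covers spherical images. The proofs are in the Appendix.

## 2 A shift model on Lie groups

### 2.1 Notation

Give the Lie algebra $\mathcal G$ an Ad-invariant inner product and $G$ the associated bi-invariant distance. Write $|x|=\operatorname{dist}(x,e)$, and let $\log x$ be a measurable choice of a shortest preimage of $x$ under $\exp$.

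The parameter set is the group $\mathcal A_0=\{e\}\times G^{J-1}$, of dimension $d=p(J-1)$, with the product metric and Haar probability $dg$. Its Lie algebra $\mathcal G^{J-1}$ consists of the vectors $t=(t_1,\dots,t_J)$ with $t_1=0$. We put $\bar t=J^{-1}\sum_jt_j$ and $g_{jk}=g_jg_k^{-1}$.

### 2.2 The model

Let $U$ be a strongly continuous orthogonal representation of $G$ on a real separable Hilbert space $\mathcal H$. We observe

$$Y_j=U_{h_j^*}f+\epsilon W_j,\qquad j=1,\dots,J, \tag{2.1}$$

where $f\in\mathcal H$, $h^*\in\mathcal A_0$, and the $W_j$ are independent standard Gaussian white noises on $\mathcal H$. Model (1.1) is the case $\mathcal H=\mathbb L^2(G)$, $U_hf(x)=f(h^{-1}x)$.

### 2.3 Assumptions on the common shape

**Assumption 2.1** The stabilizer of $f$ is trivial: $U_xf=f$ only for $x=e$.

This is necessary for $h^*$ to be identifiable, and it is assumed from now on.

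Let $A_v$ be the skew-adjoint generator of $s\mapsto U_{\exp sv}$. We write $f\in\mathcal H^1$ if $x\mapsto U_xf$ is continuously differentiable. In (1.1), $\mathcal H^1$ is the Sobolev space $H^1(G)$. For $f\in\mathcal H^1$ define symmetric matrices by

$$v^T\Gamma v=\|A_vf\|^2,\qquad \Pi=I_{J-1}-J^{-1}\mathbf 1\mathbf 1^T,\qquad \Sigma=\Pi\otimes\Gamma .$$

If $A_vf=0$, then $\exp(sv)$ fixes $f$ for all $s$, so $v=0$. Hence $\Gamma$ and $\Sigma$ are positive definite. Note that

$$t^T\Sigma t=\sum_{j=1}^J\|A_{t_j-\bar t}f\|^2=\frac1J\sum_{j<k}\|A_{t_j-t_k}f\|^2. \tag{2.2}$$

## 3 The *M*-estimation criterion

### 3.1 The empirical criterion

A *cut-off* is a family $P=P_\epsilon$ of orthogonal projections of finite rank $N=N_\epsilon$ that commute with $U$ and converge strongly to the identity. The estimator $\hat h$ is any measurable minimizer over $\mathcal A_0$ of

$$M_\epsilon(h)=\frac1J\sum_{j=1}^J\Big\|U_{h_j}^{-1}PY_j-\frac1J\sum_{k=1}^JU_{h_k}^{-1}PY_k\Big\|^2 .$$

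If $P$ keeps a finite set $\hat G_\epsilon$ of irreducible representations, closed under conjugation, this is criterion (3.3) of [5], and $N=\sum_{\pi\in\hat G_\epsilon}d_\pi^2$. We measure the error by

$$\hat g=h^{*-1}\hat h\in\mathcal A_0,\qquad \hat u=\log\hat g\in\mathcal G^{J-1}.$$

Define also a symmetric matrix $B$, a number $\Lambda$ and a function $\rho_\epsilon$ by

$$v^TBv=\|A_vP\|_{HS}^2,\qquad \Lambda=\operatorname{Tr}B,\qquad \rho_\epsilon(x)=N^{-1}\operatorname{Tr}(U_xP).$$

### 3.2 Admissible cut-offs

**Definition 3.1** A cut-off is *admissible*, with bandwidth $K=K_\epsilon\to\infty$, if for some constants $c,C>0$:

1. $\|A_vP\|_{op}\le K|v|$ for all $v\in\mathcal G$, and $N\ge cK$;
2. $|\rho_\epsilon(x)|\le C/(K|x|)$ for all $x\ne e$;
3. $\rho_\epsilon(\exp(v/K))$ has a limit $\rho(v)$ for each $v\in\mathcal G$.

On $(\mathbb R/\mathbb Z)^p$, the cubes $\{|\ell|_\infty\le\ell_\epsilon\}$ with $\ell_\epsilon\to\infty$ are admissible with $K=2\pi\sqrt p\,\ell_\epsilon$, because $\rho_\epsilon$ is a product of normalized Dirichlet kernels.

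On any $G$, the projection of $\mathbb L^2(G)$ onto the Laplace eigenvalues at most $K^2$ is admissible. The operator bound holds because the Laplacian is the Casimir operator. For the rest, we use Hörmander's theorem [12] (see also [6]): the kernel of this projection equals

$$c_GK^p\{\kappa_p(K\operatorname{dist}(x,y))+O(1/K)\}$$

uniformly in $x,y$, where $c_G>0$ and $\kappa_p(|v|)$ is the characteristic function of the uniform law on the unit ball of $\mathbb R^p$. By invariance, $N\sim c_GK^p$ and $\rho_\epsilon(x)=\kappa_p(K|x|)+O(1/K)$. Finally, $\kappa_p(s)=O(1/s)$.

### 3.3 Consistency

Put

$$D(g)=\frac12\sum_{j<k}\|f-U_{g_{jk}}f\|^2,\qquad \beta_\epsilon=\frac2{\epsilon^2}\sqrt{\frac{p\log K}{JN}} .$$

**Theorem 3.1** *Let $f\in\mathcal H$ satisfy Assumption 2.1, and let the cut-off be admissible.*

*(i) If $\beta_\epsilon\to\beta\in[0,\infty)$, then $\hat g$ converges in distribution to the law on $\mathcal A_0$ with density proportional to $e^{-\beta D(g)}$.*

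*(ii) The estimator $\hat h$ is consistent if and only if $\epsilon^4N/\log K\to0$.*

No smoothness of $f$ is required. The condition $N=o(\epsilon^{-2})$ of [5, Theorem 3.1] thus becomes $N=o(\epsilon^{-4}\log K)$.

## 4 Asymptotic distribution of the estimator

### 4.1 Small cut-offs

Define a random vector $\Delta\sim N(0,\Sigma)$ by $t^T\Delta=\sum_j\langle W_j,U_{h_j^*}A_{t_j-\bar t}f\rangle$. The first result does not require admissibility.

**Theorem 4.1** *Let $f\in\mathcal H^1$ satisfy Assumption 2.1. For any cut-off, $\hat u=O_P(\epsilon+\epsilon^2\sqrt\Lambda)$. If $\epsilon^2\Lambda\to0$, then*

$$\epsilon^{-1}\hat u=\Sigma^{-1}\Delta+o_P(1)\Rightarrow N(0,\Sigma^{-1}).$$

The hypotheses of [5, Theorem 4.1] imply ours:

- Condition (4.7) there says that $f\in H^1(G)$.
- Condition (4.6) there requires $\epsilon\sum_{\hat G_\epsilon}d_\pi^2\|d_e\pi(v)\|_{HS}^2\to0$ for all $v$. We need only $\epsilon^2\sum_{\hat G_\epsilon}d_\pi\|d_e\pi(v)\|_{HS}^2\to0$.
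- If the nonzero matrices $\pi(f)$ are invertible and $U_xf=f$, then $\pi(x)=I$ whenever $\pi(f)\ne0$. So $x$ also fixes $f$ on the right, and [5, Definition 2.1] forces $x=e$.

In a chart $h_j=\tilde h_j\exp u_j$, the error is $(d_{u_j^*}\exp)^{-1}\hat u_j+o_P(\epsilon)$, which gives the covariance found in [5]. The dependence of that covariance on $h^*$ therefore comes from the chart alone.

### 4.2 Larger cut-offs

For an admissible cut-off $\Lambda\asymp NK^2$ (Lemma A.1). The next theorem is our main result.

**Theorem 4.2** *Let $f\in\mathcal H^1$ satisfy Assumption 2.1, let the cut-off be admissible, and put $b_\epsilon=\epsilon^2\sqrt NK^2$.*

*(i) If $b_\epsilon\to0$, then $V_\epsilon^{-1/2}\hat u\Rightarrow N(0,I_d)$, where*

$$V_\epsilon=\epsilon^2\Sigma^{-1}+\frac{\epsilon^4}J\,\Pi^{-1}\otimes(\Gamma^{-1}B\Gamma^{-1}).$$

*(ii) If $b_\epsilon\to b\in(0,\infty)$, then*

$$K\hat u\Rightarrow\operatorname*{arg\,max}_{t\in\mathcal G^{J-1}}\Big\{b\sum_{j<k}\zeta_{jk}(t_j-t_k)-\frac J2t^T\Sigma t\Big\},$$

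*where the $\zeta_{jk}$ are independent centered stationary Gaussian fields on $\mathcal G$ with covariance $\rho$. The maximizer is almost surely unique, and its law is not Gaussian.*

*(iii) If $b_\epsilon\to\infty$ and $\epsilon^4N/\log K\to0$, then*

$$r_\epsilon^{-1}\hat u\Rightarrow N(0,\Sigma^{-1}),\qquad r_\epsilon^2=\frac{\epsilon^2\sqrt N}{\sqrt{2pJ\log b_\epsilon}} .$$

The list is exhaustive: every sequence $\epsilon\to0$ has a subsequence to which one of these cases or Theorem 3.1(i) applies.

The normality in (iii) does not come from a linear expansion of the estimator. The criterion has many competing local minima, and the template tilts the position of the best one by a Gibbs weight. That weight is asymptotically Gaussian because $D$ is locally quadratic.

### 4.3 The special case of the torus

For cubes, [5, Proposition 4.5] requires $\ell_\epsilon=o(\epsilon^{-1/(p+2)})$. Theorem 4.1 gives the same limit for $\ell_\epsilon=o(\epsilon^{-2/(p+2)})$, and Theorem 5.1 below shows that this range is exact.

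An image with $N$ pixels and noise variance $\sigma^2$ per pixel corresponds to $\epsilon=\sigma/\sqrt N$. Keeping $N$ Fourier coefficients then means no smoothing at all.

**Corollary 4.1** *In model (1.1), let $G=(\mathbb R/\mathbb Z)^p$ with $p\le3$, and let $f\in H^1(G)$ satisfy Assumption 2.1. Keep a cube of $N$ frequencies and let $\epsilon=\sigma/\sqrt N$, with $\sigma>0$ fixed. Then*

$$(N\log N)^{1/4}\,\hat u\Rightarrow N\Big(0,\frac{\sigma^2}{\sqrt{J(4-p)}}\,\Sigma^{-1}\Big).$$

Indeed $b_\epsilon\asymp N^{(4-p)/(2p)}$ and $\epsilon^4N\to0$, so Theorem 4.2(iii) applies. For $p=1$ this is the unweighted criterion in the Fourier model of [10]. We do not treat the aliasing caused by sampling.

### 4.4 The case of the special orthogonal group SO(3)

Here $p=3$, $N\asymp K^3$ and $\Lambda\asymp K^5$. Condition (4.6) of [5] requires $K=o(\epsilon^{-1/6})$. For $f\in H^1(G)$ with trivial stabilizer, Theorem 4.1 allows $K=o(\epsilon^{-2/5})$. The non-Gaussian regime is $K\asymp\epsilon^{-4/7}$, and consistency holds exactly when $K=o(\epsilon^{-4/3}\log^{1/3}(1/\epsilon))$.

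## 5 Efficiency of the estimator

A *local alternative* has shifts $h^*\exp(\epsilon t)$ and template $f+\epsilon z_\epsilon$, where $t\in\mathcal G^{J-1}$ and $z_\epsilon\to z$ in $\mathcal H$. An estimator $\tilde h$ is *regular* if $\epsilon^{-1}\log(\exp(-\epsilon t)h^{*-1}\tilde h)$ has the same limit law under all local alternatives. It is *efficient* if, in addition, this law is $N(0,\Sigma^{-1})$. Part (i) below justifies the term.

**Theorem 5.1** *Let $f\in\mathcal H^1$ satisfy Assumption 2.1.*

*(i) The limit law of any regular estimator is the convolution of $N(0,\Sigma^{-1})$ with a probability measure.*

*(ii) For any cut-off with $\epsilon^2\Lambda\to0$, the estimator $\hat h$ is efficient.*

*(iii) For an admissible cut-off, $\epsilon^{-1}\hat u\Rightarrow N(0,\Sigma^{-1})$ only if $\epsilon^2\Lambda\to0$. Hence $\hat h$ is efficient if and only if $\epsilon^2NK^2\to0$.*

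Commutativity plays no role, which answers the question in [5, Sect. 5]. A general efficiency theory on manifolds is developed in [18]. Here the Euclidean convolution theorem suffices.

## 6 Registration of spherical images

Let $\mathrm{SO}(3)$ act on $\mathcal H=\mathbb L^2(\mathbb S^2)$, let $|x|$ be the rotation angle, and keep the spherical harmonics of degree less than an integer $K\to\infty$. Then $N=K^2$, $\|A_vP\|_{op}\le K|v|$, and summing the characters gives

$$\rho_\epsilon(x)=\Big(\frac{\sin(K|x|/2)}{K\sin(|x|/2)}\Big)^2 .$$

The cut-off is therefore admissible, and all the theorems apply with $p=3$.

For a template without rotational symmetry, the estimator of [5, Sect. 7.2] is consistent if and only if $K=o(\epsilon^{-2}\sqrt{\log(1/\epsilon)})$. If also $f\in H^1(\mathbb S^2)$, it is efficient if and only if $K=o(\epsilon^{-1/2})$, and Theorem 4.2 holds with $b_\epsilon=\epsilon^2K^3$.

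## Appendix

Positive constants $c,C$ do not depend on $\epsilon$, which is taken small enough. "With high probability" means with probability tending to one.

### A.1 Preliminaries

We use four standard facts.

**(T1) Chaining** [19, Lemma 2.2.2, Theorem 2.2.4]. The maximum of $m$ variables of $\psi_1$ (subexponential) norm at most 1 has mean at most $C\log(2m)$. For polynomials of degree at most two in a Gaussian vector, the $\psi_1$ norm is at most $C$ times the $L^2$ norm. Let $S$ be a continuous process of such polynomials on a ball of radius $\delta$ in $G$, $\mathcal A_0$ or $\mathbb R^d$, with $\|S(x)-S(x')\|_2\le\kappa\operatorname{dist}(x,x')$. Then its oscillation has $\psi_1$ norm at most $C\kappa\delta$. For bounded $\kappa$ and $\delta$, such processes are stochastically equicontinuous.

**(T2) Concentration** [19, Proposition A.2.1]. For a bounded separable centered Gaussian process with variances at most $v$, $\mathbb P(|\sup S-\mathbb E\sup S|>t)\le2e^{-t^2/2v}$.

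**(T3) Uniqueness** [13, Lemma 2.6]. A continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely has at most one maximizer.

**(T4) Rice formula** [2, Chap. 6]. Let $F(g)=\langle\zeta,\Phi(g)\rangle+m(g)$, with $\zeta$ a finite-dimensional standard Gaussian vector and $\Phi,m$ smooth. If each $\nabla F(g)$ has a density $p_g$, then for Borel $\Psi\ge0$,

$$\mathbb E\sum_{\nabla F(g)=0}\Psi(g,\zeta)=\int\mathbb E\big[|\det\nabla^2F(g)|\,\Psi(g,\zeta)\mid\nabla F(g)=0\big]\,p_g(0)\,d\mathrm{vol}(g).$$

No continuity of $\Psi$ is needed in this setting. Locally, split $\zeta=(\zeta',\zeta'')$ with $\zeta'\in\mathbb R^d$, so that $\nabla F(g)=E(g)(\zeta'-\tau(g,\zeta''))$ with $E(g)$ invertible. The identity is then the area formula for $\tau(\cdot,\zeta'')$, integrated over $\zeta''$.

The vectors $\xi_j=U_{h_j^*}^{-1}PW_j$ are independent and standard Gaussian in $P\mathcal H$. Expanding $M_\epsilon(h^*g)$ shows that $\hat g$ maximizes

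$$\mathcal C(g)=-D_\epsilon(g)+\epsilon L(g)+\epsilon^2Q(g),$$

where $D_\epsilon$ is $D$ with $Pf$ in place of $f$, and

$$L(g)=\sum_{j\ne k}\langle\xi_j,(U_{g_{jk}}-I)Pf\rangle,\qquad Q(g)=\sum_{j<k}\langle\xi_j,U_{g_{jk}}\xi_k\rangle .$$

Clearly $D_\epsilon\to D$ uniformly. Put $X=Q/\sqrt N$. Its covariance is

$$R(g,g')=\sum_{j<k}\rho_\epsilon(g_{jk}^{-1}g'_{jk}),\qquad R(g,g)=\nu:=J(J-1)/2 .$$

For an admissible cut-off, $L$ and $X$ have bounded variances and are $CK$-Lipschitz in $L^2$. Applying (T1) to $CK^d$ balls of radius $1/K$ gives

$$\mathbb E\|L\|_\infty+\mathbb E\|X\|_\infty\le C\log K\le C\log N. \tag{A.1}$$

We write $\partial=K^{-1}\nabla$, with derivatives taken in a left-invariant orthonormal frame.

**Lemma A.1** *For an admissible cut-off, $|\partial^k\rho_\epsilon|\le C_k$ for all $k$. The function $\rho$ is smooth, and $\rho(v)<1$ for $v\ne0$. The matrix $B/(NK^2)$ tends to a positive definite matrix $\Omega$, and*

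$$\nu-R(g,g')\ge c\min\{1,K^2\operatorname{dist}(g,g')^2\}. \tag{A.2}$$

*Proof* The derivatives of $\rho_\epsilon$ are $N^{-1}\operatorname{Tr}(U_xA_{v_1}\cdots A_{v_k}P)$, which gives the first claim. Hence $\rho_\epsilon(\exp(\cdot/K))\to\rho$ locally uniformly with all derivatives, and $B/(NK^2)\to\Omega=-\nabla^2\rho(0)$.

Since $\exp(-v/K)\exp(v'/K)=\exp((v'-v)/K+O(K^{-2}))$, the function $\rho$ is positive definite on $\mathcal G$. It is thus a characteristic function, and it vanishes at infinity by Definition 3.1(2). If $\rho(v)=1$ or $v^T\Omega v=0$, then $\rho(mv)=1$ for all integers $m$, so $v=0$.

It follows that $1-\rho_\epsilon(x)\ge c\min\{1,K^2|x|^2\}$: use Taylor's formula for small $K|x|$, Definition 3.1(2) for large $K|x|$, and uniform convergence in between. Applying this to the pairs $(1,k)$ gives (A.2). □

### A.2 The position of the maximum of a Gaussian field

In Sections A.2 and A.3 the cut-off is admissible. Let $\Xi_{jk}$ be independent $N\times N$ matrices with independent standard Gaussian entries. Viewing $U_x$ as a matrix on $P\mathcal H$, set

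$$Z_{jk}(x)=N^{-1/2}\langle\Xi_{jk},U_x\rangle_{HS},\qquad Z(g)=\sum_{j<k}Z_{jk}(g_{jk}).$$

Then $Z$ has covariance $R$, and each $\partial^kZ$ has bounded variance.

Let $r\in(0,1]$, $\theta>0$ and a smooth function $w$ on $\mathcal A_0$ depend on $\epsilon$ and satisfy

$$Kr\to\infty,\qquad \theta^2\sim\frac{4p}J\log(Kr), \tag{A.3}$$

$$c\frac{|g|^2}{r^2}-C\le w(g)\le C+C\frac{|g|^2}{r^2},\qquad r|\nabla w(g)|\le C+C\frac{|g|}r,\qquad r^2\|\nabla^2w(g)\|\le C. \tag{A.4}$$

Let $\mu_w$ be the probability measure proportional to $e^{-w}dg$.

**Proposition A.2** *The total variation distance between $\mu_w$ and the law of the maximizer of $F=Z-w/\theta$ tends to zero.*

*Proof* The maximizer $\tilde g$ is unique by (T3) and (A.2). Put

$$F^*=\max F,\qquad n=(Kr)^p,\qquad T=\theta^6,\qquad \mathcal B=\{g:|g|\le\theta^2r\}.$$

Then $\log n\sim J\theta^2/4$, so powers of $\theta$ are $n^{o(1)}$.

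Let $S$ be the sum of the $Z_{jk}(g_{jk})$ over $\nu'\ge1$ pairs, and let $\mathcal E$ be covered by $m$ balls of radius $1/K$. By (T1) and (T2),

$$\mathbb P\big(\sup_{\mathcal E}S>C+t\big)\le2m\,e^{-t^2/2\nu'},\qquad t>0. \tag{A.5}$$

The same bound holds for a single $Z_{jk}$ on a subset of $G$, with $\nu'=1$.

*Step 1: overlap patterns.* Given $g,g'$, put $x_j=g_j^{-1}g_j'$. Then $x_1=e$ and $\operatorname{dist}(g_{jk},g'_{jk})=\operatorname{dist}(x_j,x_k)$. Link $j$ and $k$ if this distance is at most $T/K$. The connected components form a partition of $\{1,\dots,J\}$, which we call the *pattern* of $(g,g')$.

Let the blocks have sizes $s_1,\dots,s_q$. Call a pair *inner* if it lies in one block and *outer* otherwise, and let $\nu_o$ be the number of outer pairs. We need four facts.

(a) For an inner pair, $\operatorname{dist}(g_{jk},g_{jk}')\le JT/K$.

(b) For an outer pair, $|\rho_\epsilon|\le C/T$ and $|\partial\rho_\epsilon|\le CT^{-1/2}$ at $g_{jk}^{-1}g'_{jk}$. The first bound is Definition 3.1(2). The second follows from that condition and Taylor's formula with step $T^{-1/2}/K$.

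(c) For fixed $g$, the points $g'\in\mathcal B$ with a given pattern are covered by $n^{q-1+o(1)}$ balls of radius $1/K$. Indeed, choose one index in each block not containing 1. Its $x_j$ ranges over a ball of radius $\theta^2r$. Every other $x_k$ is within $JT/K$ of one of these or of $e$.

(d) We have $2\nu_o=\sum_is_i(J-s_i)\ge J(q-1)$, because $J-s_i\ge q-1$. The inequality is strict if $1<q<J$, since some block then has size at least 2, and any other block has $J-s_i\ge q$.

*Step 2: the size of the maximum.* We claim that

$$F^*=\nu\theta+o_P(\theta),\qquad\text{and } F\le-\theta^2\text{ outside }\mathcal B\text{ with high probability.} \tag{A.6}$$

For $i\geq 0$, the shell $2^i\theta^2r<|g|\le2^{i+1}\theta^2r$ is covered by $2^{id}e^{C\theta^2}$ balls of radius $1/K$, and $w/\theta\ge c4^i\theta^3$ on it. Summing (A.5) over $i$ proves the second claim. The set $\mathcal B$ is covered by $n^{J-1+o(1)}$ balls, and $\sqrt{2\nu(J-1)\log n}\sim\nu\theta$. So (A.5) also gives $F^*\le\nu\theta+o_P(\theta)$.

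For the lower bound we combine a rough second moment estimate with concentration, a device due to Frieze [9]. Let $\mathcal V$ be $K^d$ times the measure of

$$\{g:|g|\le r,\ Z_{jk}(g_{jk})\ge\theta\text{ for all }j<k\}.$$

Each of these $\nu$ independent constraints has probability $n^{-2/J+o(1)}$. Hence $\mathbb E\mathcal V=n^{J-1-2\nu/J+o(1)}=n^{o(1)}$.

The probability that a given constraint holds at both $g$ and $g'$ is at most $n^{-2/J+o(1)}$ for an inner pair. For an outer pair, (b) and the Gaussian tail bound for the sum of the two variables give at most $\exp\{-\theta^2/(1+C/T)\}=n^{-4/J+o(1)}$. By (c) and (d),

$$\mathbb E\mathcal V^2\le\sum_{\text{patterns}}n^{(J-1)+(q-1)-2(\nu+\nu_o)/J+o(1)}\le n^{o(1)}.$$

Therefore $\mathbb P(\max_{|g|\le r}Z\ge\nu\theta)\ge(\mathbb E\mathcal V)^2/\mathbb E\mathcal V^2\ge e^{-o(\theta^2)}$. By (T2), this maximum has mean at least $\nu\theta-o(\theta)$ and fluctuations $O_P(1)$. Since $w\le C$ for $|g|\le r$, (A.6) follows.

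*Step 3: conditioning on a peak.* As $Z$ has constant variance, $Z(g)$ and $\partial Z(g)$ are independent. The covariance of $\partial Z(g)$ is $\Theta=J\Pi\otimes B/(NK^2)$. It does not depend on $g$ and has a positive definite limit. By Gaussian regression, the law of $F$ given $F(g)=y$ and $\partial F(g)=0$ is that of

$$F^{g,y}(g')=F(g')+\frac{R(g,g')}\nu\{y-F(g)\}-\partial_gR(g,g')^T\Theta^{-1}\partial F(g). \tag{A.7}$$

Fix $\lambda\geq1$, and let $g,y$ depend on $\epsilon$ in any way such that $|g|\le\lambda r$ and $y\sim\nu\theta$. We show that

$$\mathbb P(F^*\le y-\theta^{-2})-o(1)\le\mathbb P(\max F^{g,y}\le y)\le\mathbb P(F^*\le y+\theta^{-2})+o(1). \tag{A.8}$$

Both $F(g)$ and $\partial F(g)$ are $O_P(1)$, so $F^{g,y}=F+\theta R(g,\cdot)+o_P(\theta)$ uniformly. By (A.6), both $F$ and $F^{g,y}$ are negative outside $\mathcal B$ with high probability. We divide $\mathcal B$ according to the pattern of $(g,g')$. By (a) and (A.5), each inner pair contributes at most $o_P(\theta)$ to $F(g')$, uniformly over a pattern.

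*Case $1<q<J$.* By (c) and (A.5),

$$F\le\theta\sqrt{\nu_oJ(q-1)/2}+o_P(\theta),$$

and the square root is strictly less than $\nu_o$ by (d). Also $R\le\nu-\nu_o+o(1)$ by (b). So both $F$ and $F^{g,y}$ are at most $(\nu-c)\theta$ with high probability.

*Case $q=1$.* Here $F\le o_P(\theta)$. Where $\operatorname{dist}(g,g')\ge1/K$, (A.2) gives $F^{g,y}\le(\nu-c)\theta$ with high probability. On the ball of radius $1/K$ about $g$, write $F^{g,y}=F^{g,0}+(y/\nu)R(g,\cdot)$. The field $F^{g,0}$ and its gradient vanish at $g$. Moreover $\partial^2F^{g,0}=O_P(1)$ uniformly on the ball, by (T1), (A.4) and Lemma A.1. By Taylor's formula and (A.2), with high probability,

$$F^{g,y}(g')\le y-\{c\theta-O_P(1)\}K^2\operatorname{dist}(g,g')^2\le y$$

throughout the ball.

*Case $q=J$.* By (b) and (A.7), $\sup|F^{g,y}-F|=O_P(\theta/T+T^{-1/2})=o_P(\theta^{-2})$ on this region.

Thus, with high probability, $F$ attains its maximum in the last region, $F^{g,y}\le y$ outside it, and the two fields differ by at most $\theta^{-2}$ on it. This proves (A.8).

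*Step 4: the joint density of position and height.* Following the approach to the law of the maximum in [2], apply (T4) with the indicator that $g$ is a global maximizer, and condition on $F(g)$. This shows that $(\tilde g,F^*)$ has the density

$$\omega(g,y)=c_\epsilon\exp\Big\{-\frac{(y+w(g)/\theta)^2}{2\nu}-\frac{\partial w(g)^T\Theta^{-1}\partial w(g)}{2\theta^2}\Big\}\;\mathbb E\big[|\det\partial^2F^{g,y}(g)|\,\mathbf 1\{\max F^{g,y}\le y\}\big],$$

where $c_\epsilon$ does not depend on $(g,y)$. Here $\partial^2F^{g,y}(g)=-(y/\nu)\Theta+\partial^2F^{g,0}(g)$, and by (A.4) the last term has $L^k$ norm at most $C_k(1+|g|^2/r^2)$ for every $k$.

Fix $\eta\in(0,1/2)$. Let $y_-$ and $y_+$ be quantiles of $F^*$ of orders $\eta$ and $1-\eta$, and let $I=[y_-,y_+]$. By (A.6), $y_\pm\sim\nu\theta$. Put $\psi(y)=c_\epsilon(\theta r)^d\det\Theta\,e^{-y^2/2\nu}$. Uniformly in $y\in[y_--1,y_++1]$, we obtain

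$$\omega(g,y)\le C\psi(y)\,r^{-d}e^{-c|g|^2/r^2}\quad\text{for all }g, \tag{A.9}$$

$$\omega(g,y)=\psi(y)\,r^{-d}e^{-w(g)}\{\mathbb P(\max F^{g,y}\le y)+o(1)\}\quad\text{uniformly in }|g|\le\lambda r. \tag{A.10}$$

For $|g|\le r$ and $y\in[y_-+1/\theta,y_-+2/\theta]$, (A.8) and (A.10) give $\omega\ge c\eta\psi(y_-)r^{-d}$. As $\omega$ integrates to one, $\psi(y_-)\le C\theta/\eta$.

This bound has two consequences. First, $\int_I\psi\le\nu\psi(y_-)/y_-\le C/\eta$. Second, by (A.9), the density of $F^*$ is at most $C\theta/\eta$ within distance $1/\theta$ of $I$. So, uniformly on $I$, both bounds in (A.8) equal $\mathbb P(F^*\le y)+o(1)$.

Now use (A.10) for $|g|\le\lambda r$, use (A.9) and (A.4) elsewhere, and let $\lambda\to\infty$ after $\epsilon\to0$. This gives

$$\int_I\int_{\mathcal A_0}\big|\omega(g,y)-\psi(y)\mathbb P(F^*\le y)\,r^{-d}e^{-w(g)}\big|\,dg\,dy\to0 .$$

The measure $\mathbb P(\tilde g\in\cdot\,,F^*\in I)$ has mass $1-2\eta$, and it is therefore within $o(1)$ of a multiple of $\mu_w$ in total variation. Since $\eta$ is arbitrary, the proposition follows. □

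### A.3 Transfer to the quadratic field

The next lemma uses the smoothed maximum of Chatterjee [7] and the interpolation on Wiener space of [16, 14].

**Lemma A.3** *Uniformly over continuous functions $m$ on $\mathcal A_0$,*

$$|\mathbb E\max(X+m)-\mathbb E\max(Z+m)|\le CN^{-1/4}\log N .$$

*Proof* Partition $\mathcal A_0$ into at most $N^C$ cells, each within distance $1/(KN)$ of a point $g^i$. Let $m_i$ be the supremum of $m$ on cell $i$, and put $X_i=X(g^i)$ and $Z_i=Z(g^i)$. By (T1), replacing the maxima by $\max_i(X_i+m_i)$ and $\max_i(Z_i+m_i)$ changes their means by $O(N^{-1}\log N)$.

With $\gamma=N^{1/4}$, let $H(x)=\gamma^{-1}\log\sum_ie^{\gamma(x_i+m_i)}$. It differs from $\max_i(x_i+m_i)$ by at most $C\gamma^{-1}\log N$, and its second derivatives satisfy $\sum_{i,l}|H_{il}|\le2\gamma$.

Write $X_i=\langle\xi,S_i\xi\rangle$, where $\xi=(\xi_1,\dots,\xi_J)$ and $S_i$ is symmetric, with zero trace and $\|S_i\|_{op}\le CN^{-1/2}$. Gaussian integration by parts gives $\mathbb E[X_i\Psi(\xi)]=\mathbb E\langle S_i\xi,\nabla\Psi(\xi)\rangle$ for smooth $\Psi$ with polynomially bounded gradient.

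Put $\tau_{il}=2\langle S_i\xi,S_l\xi\rangle$, so that $\mathbb E\tau_{il}=\operatorname{Cov}(Z_i,Z_l)$. Taking $Z$ independent of $\xi$, we get

$$\frac d{ds}\mathbb EH(\sqrt sX+\sqrt{1-s}Z)=\frac12\sum_{i,l}\mathbb E\big[H_{il}(\sqrt sX+\sqrt{1-s}Z)(\tau_{il}-\mathbb E\tau_{il})\big].$$

Now $\operatorname{Var}\tau_{il}\le8\|S_iS_l\|_{HS}^2\le C/N$. By (T1), the derivative is $O(\gamma N^{-1/2}\log N)$. Integrating over $s\in(0,1)$ ends the proof. □

**Proposition A.4** *Assume (A.3) and (A.4). Let $\phi=\phi_\epsilon$ be smooth, with $|\phi|+r|\nabla\phi|+r^2\|\nabla^2\phi\|\le C$.*

*(a) $\mathbb E\max(\theta X-w+\phi)-\mathbb E\max(\theta X-w)=\log\int e^\phi d\mu_w+o(1)$.*

*(b) If $\check g$ maximizes $\theta X-w$ up to $o_P(1)$, then $\mathbb E\phi(\check g)-\int\phi\,d\mu_w\to0$.*

*When $r=1$, the conditions on $w$ and $\phi$ may be replaced by the condition that they are continuous and converge uniformly.*

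*Proof* The convex function $s\mapsto\max(\theta Z-w+s\phi)$ has derivative $\phi(\tilde g_s)$ almost everywhere, where $\tilde g_s$ is a maximizer. For each $s$, the function $w-s\phi$ satisfies (A.4). By Proposition A.2 and bounded convergence, the mean increment over $[0,1]$ is

$$\int_0^1\!\!\int\phi\,d\mu_{w-s\phi}\,ds+o(1)=\log\int e^\phi d\mu_w+o(1).$$

Since $\theta\le C\sqrt{\log N}$, Lemma A.3 gives (a). Both sides of (a) are Lipschitz in $(w,\phi)$ for the uniform norm. So the extension for $r=1$ follows by approximation with fixed smooth functions.

For (b), fix $s\in[-1,1]$ and note that

$$s\phi(\check g)\le\max(\theta X-w+s\phi)-\max(\theta X-w)+o_P(1).$$

The left side and the difference of maxima are bounded, so we may take expectations. By (a),

$$s\,\mathbb E\phi(\check g)\le s\int\phi\,d\mu_w+Cs^2+o(1).$$

Divide by $|s|$, let $\epsilon\to0$, and then let $s\to0$ from each side. □

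### A.4 Proofs of the theorems

*Proof of Theorem 3.1* Take $r=1$ and $\theta=2\sqrt{p\log K/J}$. Then $\hat g$ maximizes

$$\beta_\epsilon\mathcal C=\theta X-\beta_\epsilon D_\epsilon+\ell,\qquad \ell=\beta_\epsilon\epsilon L .$$

Since $\beta_\epsilon\epsilon=(\beta_\epsilon\theta)^{1/2}N^{-1/4}$, (A.1) gives $\|\ell\|_\infty=o_P(\sqrt{\beta_\epsilon})$. Part (i) follows from Proposition A.4(b) with $w=\beta_\epsilon D_\epsilon$. Applied along subsequences, it shows that consistency requires $\beta_\epsilon\to\infty$, which is the condition in (ii).

Conversely, let $\beta_\epsilon\to\infty$. Fix $\beta>0$ and let $g^\circ$ maximize $\theta X-\beta D_\epsilon$. Adding the inequalities that express the optimality of $\hat g$ and of $g^\circ$ gives

$$(\beta_\epsilon-\beta)\{D_\epsilon(\hat g)-D_\epsilon(g^\circ)\}\le2\|\ell\|_\infty .$$

Hence $D_\epsilon(\hat g)\le D_\epsilon(g^\circ)+o_P(1)$. Moreover $\beta D_\epsilon(g^\circ)\le\max\theta X-\max(\theta X-\beta D_\epsilon)$, so Proposition A.4(a) with $w=0$ yields

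$$\limsup_{\epsilon\to0}\mathbb ED_\epsilon(g^\circ)\le-\beta^{-1}\log\int e^{-\beta D}dg .$$

The right side tends to zero as $\beta\to\infty$, because $D$ is continuous and $D(e)=0$. Thus $D(\hat g)\to0$ in probability. By Assumption 2.1, $e$ is the only zero of $D$ on the compact set $\mathcal A_0$, so $\hat g\to e$ in probability. □

*Proof of Theorem 4.1* We treat the terms of $\mathcal C$ in turn.

*The deterministic term.* The first two left-invariant derivatives of $x\mapsto\langle Pf,U_xPf\rangle$ are

$$\langle Pf,U_xPA_vf\rangle\qquad\text{and}\qquad-\langle PA_{\mathrm{Ad}_xv'}f,U_xPA_vf\rangle .$$

They converge uniformly, so $D_\epsilon\to D$ in $C^2$. Both $D_\epsilon$ and its gradient vanish at $e$. The function $D$ vanishes only at $e$, where its Hessian is $J\Sigma$ by (2.2). Consequently

$$c|g|^2\le D_\epsilon(g)\le C|g|^2,\qquad|\nabla D_\epsilon(g)|\le C|g|,\qquad\|\nabla^2D_\epsilon\|\le C, \tag{A.11}$$

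and, locally uniformly in $t$ as $s,\epsilon\to0$,

$$s^{-2}D_\epsilon(\exp st)\to\tfrac J2t^T\Sigma t. \tag{A.12}$$

*The rate.* In $L^2$, the process $L$ is $C$-Lipschitz because $f\in\mathcal H^1$, and $Q$ is $C\sqrt\Lambda$-Lipschitz. Applying (T1) on the balls $|g|\le2^i\delta$ and summing over $i\ge0$ gives, for all $\delta>0$,

$$\mathbb E\sup_g\frac{|L(g)|}{\delta^2+|g|^2}\le\frac C\delta,\qquad\mathbb E\sup_g\frac{|Q(g)-Q(e)|}{\delta^2+|g|^2}\le\frac{C\sqrt\Lambda}\delta. \tag{A.13}$$

Let $s_\epsilon=\epsilon+\epsilon^2\sqrt\Lambda$ and $\delta=\lambda s_\epsilon$. From $\mathcal C(\hat g)\ge\mathcal C(e)$ we get $c|\hat g|^2\le\chi(\delta^2+|\hat g|^2)$, where $\chi\geq0$ and $\mathbb E\chi\le C/\lambda$. On the event $\chi\le c/2$ this forces $|\hat g|\le\delta$. Hence $\hat u=O_P(s_\epsilon)$.

*The linear term.* For $g=\exp st$, we have $s^{-1}P(U_{g_{jk}}-I)f\to A_{t_j-t_k}f$ as $s,\epsilon\to0$. With the equicontinuity in (T1), this gives, locally uniformly in $t$,

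$$s^{-1}L(\exp st)=Jt^T\Delta+o_P(1). \tag{A.14}$$

If $\epsilon^2\Lambda\to0$, then $Q(\exp\epsilon t)-Q(e)=o_P(1)$ locally uniformly, by (T1). Thus

$$\epsilon^{-2}\{\mathcal C(\exp\epsilon t)-\mathcal C(e)\}=-\tfrac J2t^T\Sigma t+Jt^T\Delta+o_P(1).$$

The left side is maximized by the tight sequence $\hat u/\epsilon$. Comparing its values at $\hat u/\epsilon$ and at $\Sigma^{-1}\Delta$ ends the proof. □

*Proof of Theorem 4.2* We first record a central limit theorem. Let $S$ be symmetric with zero trace and $\|S\|_{op}\to0$, and let $\|S\|_{HS}$ and $|a|$ be bounded. Diagonalizing $S$ gives

$$\mathbb E\,e^{i(\langle a,\xi\rangle+\langle\xi,S\xi\rangle)}=\exp\{-\tfrac12|a|^2-\|S\|_{HS}^2+o(1)\}. \tag{A.15}$$

Note also that $\epsilon K=\sqrt{b_\epsilon}\,N^{-1/4}$ and $Ks_\epsilon\le\epsilon K+Cb_\epsilon$.

*Part (i).* Here $s=s_\epsilon$ satisfies $Ks\to0$. For $g=\exp st$,

$$\|(U_{g_{jk}}-I-sA_{t_j-t_k})P\|_{HS}\le C\sqrt N(Ks|t|)^2 .$$

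So $\epsilon^2s^{-2}\{Q(\exp st)-Q(e)-st^T\nabla Q(e)\}$ has $L^2$ norm $O(b_\epsilon)$ for each $t$. It is also $C$-Lipschitz in $L^2$, so by (T1) it is $o_P(1)$ locally uniformly. Using (A.12) and (A.14) as in the previous proof,

$$\hat u=\Sigma^{-1}\{\epsilon\Delta+\epsilon^2J^{-1}\nabla Q(e)\}+o_P(s_\epsilon).$$

The covariance of $\nabla Q(e)$ is $J\Pi\otimes B$. Linear forms in $\nabla Q(e)/(K\sqrt N)$ are traceless quadratic forms in $\xi$ with operator norm $O(N^{-1/2})$, and $\Delta$ is linear in $\xi$ up to $o_P(1)$. By (A.15), the pair $(\Delta,\nabla Q(e)/(K\sqrt N))$ converges to two independent Gaussian vectors with covariances $\Sigma$ and $J\Pi\otimes\Omega$. The leading term of $\hat u$ has covariance $V_\epsilon$, all of whose eigenvalues are of order $s_\epsilon^2$. This proves (i).

*Part (ii).* The sequence $K\hat u$ is tight by Theorem 4.1, and $\epsilon K\to0$. By (A.12) and (A.14), locally uniformly,

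$$K^2\mathcal C(\exp(t/K))=-\tfrac J2t^T\Sigma t+b_\epsilon X(\exp(t/K))+o_P(1).$$

By Lemma A.1, the covariance of $X(\exp(t/K))$ converges to that of $\sum_{j<k}\zeta_{jk}(t_j-t_k)$. By (A.15) and (T1), the processes converge weakly on compact sets.

The limiting criterion has smooth paths. By (T1) and (T2), its random part exceeds $c\lambda^2$ in absolute value somewhere on $|t|\le2\lambda$ with probability at most $C\lambda^de^{-c'\lambda^4}$, for large $\lambda$. Summing over dyadic shells shows that a maximizer $\hat t$ exists and that $\mathbb P(|\hat t|>\lambda)\le Ce^{-c\lambda^4}$. It is unique by (T3), since $\rho(v)<1$ for $v\ne0$. The argmax theorem [19, Theorem 3.2.2] gives the convergence.

A Gaussian law with such tails must be a point mass. But $\hat t$ has no atoms, because the gradient of the limiting criterion at a fixed point is Gaussian with nonsingular covariance $b^2J\Pi\otimes\Omega$.

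*Part (iii).* Take

$$r=r_\epsilon,\qquad\theta=\sqrt{2p\log b_\epsilon/J},\qquad w=D_\epsilon/(Jr^2).$$

Then $r^2=\epsilon^2\sqrt N/(J\theta)$ and $(Kr)^2=b_\epsilon/(J\theta)$, so (A.3) holds. Also $r\to0$, since $r^2\le1/K$ when $b_\epsilon\le K$ and $r^2\le C/\beta_\epsilon$ when $b_\epsilon>K$. Condition (A.4) follows from (A.11).

The point $\hat g$ maximizes $\mathcal C/(Jr^2)=\theta X-w+\ell$, where now $\ell=\epsilon L/(Jr^2)$. By (A.11) and (A.13) with $\delta=r$,

$$|\ell|\le\chi(1+w),\qquad\mathbb E\chi\le C\epsilon/r\le C\theta^{1/2}N^{-1/4}.$$

Let $g^\circ$ maximize $\theta X-w$. Since $w(e)=\ell(e)=0$, comparison with $e$ shows that, on the event $\chi\le1/2$, both $w(\hat g)$ and $w(g^\circ)$ are at most $1+4\theta\|X\|_\infty$. By (A.1) and $\theta\le C\sqrt{\log N}$,

$$(\theta X-w)(g^\circ)-(\theta X-w)(\hat g)\le|\ell(\hat g)|+|\ell(g^\circ)|=O_P(\theta^{3/2}N^{-1/4}\log N)=o_P(1).$$

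So Proposition A.4(b) applies to $\hat g$, with $\phi(g)=\phi_0(r^{-1}\log g)$ for any smooth compactly supported $\phi_0$. By (A.11), (A.12) and dominated convergence, the image of $\mu_w$ under $r^{-1}\log$ converges to $N(0,\Sigma^{-1})$. Hence $\mathbb E\phi_0(\hat u/r)$ converges to the integral of $\phi_0$ under this law, which proves (iii). □

*Proof of Theorem 5.1* By the Cameron–Martin formula, the log-likelihood ratio of a local alternative is

$$\sum_j\langle W_j,U_{h_j^*}(A_{t_j}f+z)\rangle-\frac12\sum_j\|A_{t_j}f+z\|^2+o_P(1). \tag{A.16}$$

For bounded $v$, we have $\epsilon^{-1}\log(\exp(\pm\epsilon t)\exp(\epsilon v))=v\pm t+O(\epsilon)$. So $\tilde h$ is regular exactly when $\epsilon^{-1}\log(h^{*-1}\tilde h)-t$ has one limit law under all local alternatives, and the two limit laws agree.

*Part (i).* Consider the submodel with shifts $h^*\exp(\epsilon t)$ and template $U_{\exp(-\epsilon\bar t)}f$. Here $z=-A_{\bar t}f$, and (A.16) becomes $t^T\Delta-\frac12t^T\Sigma t+o_P(1)$. The submodel is locally asymptotically normal with information $\Sigma$. By the convolution theorem [19, Theorem 3.11.2], the limit law of a regular estimator of $t$ has $N(0,\Sigma^{-1})$ as a convolution factor.

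*Part (ii).* Since $\sum_j(v_j-\bar v)=0$, the covariance of $v^T\Delta$ with the first term of (A.16) is $v^T\Sigma t$, whatever $z$ is. By Theorem 4.1 and Le Cam's third lemma, $\hat u/\epsilon\Rightarrow N(t,\Sigma^{-1})$ under the alternative. So $\hat h$ is efficient.

*Part (iii).* Suppose that $\epsilon^2\Lambda\ge c$ along a sequence. Pass to a subsequence along which $b_\epsilon$ and $\beta_\epsilon$ converge in $[0,\infty]$. If $\beta_\epsilon$ has a finite limit, $\hat h$ is inconsistent. Otherwise Theorem 4.2 applies.

In its case (i), Lemma A.1 gives $B\ge c\Lambda I$, so $\epsilon^{-2}V_\epsilon\ge\Sigma^{-1}+cI$. In cases (ii) and (iii), $\hat u/\epsilon$ is not tight, because $\epsilon K\to0$ and $\epsilon/r_\epsilon\to0$ respectively, and the limit laws have no atom at zero. In no case does $\hat u/\epsilon$ converge to $N(0,\Sigma^{-1})$. □

## References

1. Aguerrebere, C., Delbracio, M., Bartesaghi, A., Sapiro, G.: Fundamental limits in multi-image alignment. IEEE Trans. Signal Process. **64**, 5707–5722 (2016)
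2. Azaïs, J.-M., Wschebor, M.: Level Sets and Extrema of Random Processes and Fields. Wiley, Hoboken (2009)
3. Balanov, A., Huleihel, W., Bendory, T.: Einstein from noise: statistical analysis. arXiv:2407.05277
4. Bekker, P.A.: Alternative approximations to the distributions of instrumental variable estimators. Econometrica **62**, 657–681 (1994)
5. Bigot, J., Loubes, J.-M., Vimond, M.: Semiparametric estimation of shifts on compact Lie groups for image registration. Probab. Theory Relat. Fields **152**, 425–473 (2012)
6. Canzani, Y., Hanin, B.: Scaling limit for the kernel of the spectral projector and remainder estimates in the pointwise Weyl law. Anal. PDE **8**, 1707–1731 (2015)
7. Chatterjee, S.: An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424
8. Dalalyan, A.S., Golubev, G.K., Tsybakov, A.B.: Penalized maximum likelihood and semiparametric second-order efficiency. Ann. Stat. **34**, 169–201 (2006)
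9. Frieze, A.M.: On the independence number of random graphs. Discrete Math. **81**, 171–175 (1990)
10. Gamboa, F., Loubes, J.-M., Maza, E.: Semi-parametric estimation of shifts. Electron. J. Stat. **1**, 616–640 (2007)
11. Grenander, U.: General Pattern Theory. Oxford University Press, New York (1993)
12. Hörmander, L.: The spectral function of an elliptic operator. Acta Math. **121**, 193–218 (1968)
13. Kim, J., Pollard, D.: Cube root asymptotics. Ann. Stat. **18**, 191–219 (1990)
14. Koike, Y.: Gaussian approximation of maxima of Wiener functionals and its application to high-frequency data. Ann. Stat. **47**, 1663–1687 (2019)
15. Leadbetter, M.R., Lindgren, G., Rootzén, H.: Extremes and Related Properties of Random Sequences and Processes. Springer, New York (1983)
16. Nourdin, I., Peccati, G., Viens, F.G.: Comparison inequalities on Wiener space. Stoch. Process. Appl. **124**, 1566–1581 (2014)
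17. Romanov, E., Bendory, T., Ordentlich, O.: Multi-reference alignment in high dimensions: sample complexity and phase transition. SIAM J. Math. Data Sci. **3**, 494–523 (2021)
18. Sun, L., Lin, Z., Liu, L.: Toward an asymptotic efficiency theory on regular parameter manifolds. arXiv:2510.13703
19. van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes. Springer, New York (1996)
20. Vimond, M.: Efficient estimation for a subclass of shape invariant models. Ann. Stat. **38**, 1885–1912 (2010)
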